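# Uncertainty Principles of Generators in Every Latent Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generators that are locally Lipschitz functions of a Gaussian latent vector of arbitrary dimension. Suppose the generated distributions converge weakly to a distribution whose local dimension is $s$ almost everywhere. If the gradient moments of order $2\lfloor s\rfloor+2$ stay bounded, we prove that $s$ is an integer. If one Lipschitz generator produces the distribution exactly, $s$ is the essential maximum of its Jacobian rank.

We also quantify the obstruction. On Ahlfors $s$-regular data with $k<s<k+1$ for an integer $k$, every $L$-Lipschitz generator with $L\ge1$ has $W_p^p\ge cL^{-(k(s+p)+s)/(s-k)}$. On uniform data in $[0,1]^n$, every such generator of rank at most $k$, where $1\le k<n$, has $W_p^p\ge cL^{-k(n+p)/(n-k)}$. The constants do not depend on the latent dimension. Up to logarithmic factors, the second bound is attained, and so is the first for an explicit distribution of each non-integer dimension.

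## A. Potential Solutions and Their Limits

Feng et al. (2021a) show that a generator cannot be both stable and accurate if its bounded latent space has dimension $d$ below the data dimension $n$. With gradient bound $L\ge1$, its $W_1$ error is at least a constant times $L^{-n/(n-d)}$. They suggest two ways out: learning the latent distribution and injecting noise. Their bound on the generator is silent once $d\ge n$, which dimension estimates for images suggest is the usual situation (Pope et al., 2021).

We ask whether any uncertainty principle remains when the generator may use as many random inputs as it likes. We prove that one does in each of two situations:

- the intrinsic dimension of the data is not an integer;
- the Jacobian rank of the generator is smaller than that dimension.

**Adaptive latents.** A learned latent distribution is meant to adapt to the dimension of the data. Theorem 1 shows that, with bounded gradient moments of sufficiently high order, it can only adapt to integers. Every weak limit of the generated distributions has a rectifiable part, even if the latent dimension tends to infinity. Theorem 2(b) gives a polynomial trade-off for Ahlfors regular data, and Theorem 3(b) shows that its exponent cannot be improved on that class. Without gradient constraints, networks do approximate very general distributions (Yang et al., 2022).

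**Noise disturbance.** Feng et al. (2021b) identify the dimension of a generated manifold with the Jacobian rank, and motivate noise injection as an escape from low rank. For Lipschitz maps this identification fails for images: Kaufman (1979) maps a cube onto a square by a $C^1$ map of rank at most one. Corollary 1 shows that it holds for distributions that have an intrinsic dimension. Theorems 2(a) and 3(a) determine the error exponent on the cube when noise is unlimited but the rank is at most $k$. For $W_1$ it is $k(n+1)/(n-k)$, which exceeds $n/(n-k)$. Extra noise therefore helps polynomially even when it does not raise the rank.

**Other earlier work.** The closest lower bounds that are free of the latent dimension are those of Salmona et al. (2022) and Tam et al. (2026). They use isoperimetry and need a region of low probability separating the data. We assume no such region. Low-rank Lipschitz maps on a domain of fixed dimension are studied by Azzam & Schul (2012) and David & Schul (2021). The criterion of Bouleau & Hirsch (1991) derives absolute continuity from full rank, and Corollary 1 contains a partial converse. To our knowledge, Theorem 1 and the two exponents are new.

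We borrow the Gaussian rotation device of Maurey and Pisier (Pisier, 1986), the slicing argument of Fuglede (1957), and the filling argument behind Gromov's overlap theorem (Gromov, 2010; Dotterrer et al., 2018). Our constructions use maps to trees, as Kaufman's does, and the shifted covers familiar from dimension theory. We do not bound the size of networks realizing them.

## B. Preliminaries

Tab. S1 collects the notation. Throughout, $1\le p<\infty$.

*Table S1. Notation.*

| Object | Symbol |
|---|---|
| Latent and ambient dimensions | $d$, $D$ |
| Data distribution and its support | $\mu$, $\mathcal X$ |
| Generator and generated distribution | $G$, $\mathbb P_G$ |
| Singular values of $\nabla G$, padded with zeros | $\lambda_1\ge\dots\ge\lambda_D$ |
| Hausdorff measure, Wasserstein distance | $\mathcal H^r$, $W_p$ |

**Assumption 1.** *Our setting is the following:*

- *the latent vector $z$ is standard Gaussian in $\mathbb R^d$, with $d$ arbitrary;*
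- *a generator is any locally Lipschitz map $G:\mathbb R^d\to\mathbb R^D$;*
- *$\mu$ is a Borel probability measure on $\mathbb R^D$.*

**Remark 1.** The vector $z$ collects all random inputs, and $G$ is the whole sampling map. This covers latents produced by an extra network, and Gaussian or uniform noise injected in any layer, since a uniform variable is a 1-Lipschitz function of a Gaussian one. Gradients are taken with respect to all these inputs. Discontinuous random choices are not covered. Our Wasserstein lower bounds also hold between the laws of $(G(z),z)$ and $(x,E(x))$, with $x\sim\mu$ and any encoder $E$, because that distance dominates $W_p(\mathbb P_G,\mu)$.

**Definition 1 (Intrinsic Dimension and Rectifiability).** *The measure $\mu$ has intrinsic dimension $s$ if $\log\mu(B(x,\rho))/\log\rho\to s$ as $\rho\to0$, for $\mu$-almost every $x$. A finite measure is $r$-rectifiable if it is absolutely continuous with respect to $\mathcal H^r$ and concentrated on countably many Lipschitz images of subsets of $\mathbb R^r$. For $r=0$ this means purely atomic.*

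**Definition 2 (Regularity and Nagata Dimension).** *The measure $\mu$ is Ahlfors $s$-regular if $\mathcal X$ is compact and $\mu(B(x,\rho))/\rho^s$ lies between two positive constants for $x\in\mathcal X$ and $0<\rho\le1$.*

*The set $\mathcal X$ has Nagata dimension at most $k$, with constant $\kappa$, if for every $\delta>0$ it has a cover by sets of diameter at most $\kappa\delta$ such that each subset of diameter at most $\delta$ meets at most $k+1$ of them.*

The Nagata dimension of a metric space is at most its Assouad dimension (Le Donne & Rajala, 2015). The support of an Ahlfors $s$-regular measure has Assouad dimension $s$, hence Nagata dimension at most $\lfloor s\rfloor$.

The latent dimension is removed by restricting $G$ to random spheres. Let $A$ be a standard Gaussian $d\times(j+1)$ matrix. For each $\theta\in S^j$, the vector $A\theta$ is standard Gaussian and independent of $A|_{\theta^\perp}$. Given $A\theta$, and up to an isometry of $\mathbb R^D$, the derivative of $\theta\mapsto G(A\theta)$ is therefore distributed as

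$$\operatorname{diag}(\lambda_1,\dots,\lambda_D)\,A',\tag{S1}$$

where $A'$ is a standard Gaussian $D\times j$ matrix. The *Gaussian simplex* is $\sigma_j=\{A\theta:\theta\in S^j,\ \theta_i\ge0\text{ for all }i\}$.

We use the area and coarea formulas and Morrey's inequality. We also use that a Sobolev map is Lipschitz on each of countably many compact sets covering almost all of its domain, and that a continuous $W^{1,q}$ map is differentiable almost everywhere if $q$ exceeds the dimension of the domain (Evans & Gariepy, 2015).

## C. Proofs of Theorems

### C.1. Proof of Theorem 1

**Theorem 1.** *Let $m\ge1$ be an integer such that $\mu$ is concentrated on an $\mathcal H^m$-null Borel set; $m=D+1$ always qualifies. Let $G_j$ be generators, with arbitrary latent dimensions, such that $\mathbb P_{G_j}\to\mu$ weakly and*

$$\sup_j\mathbb E\|\nabla G_j(z)\|^{2m}<\infty.$$

*Then there are an integer $0\le r<m$ and a nonzero $r$-rectifiable measure $\nu\le\mu$. If all $G_j$ equal one generator $G$, we may take $r=\operatorname{ess\,sup}\operatorname{rank}\nabla G$.*

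*Proof.* We first pass to a limiting random map on a fixed sphere. If its maximal rank is $r$, Stokes' theorem shows that the image of an $r$-dimensional slice is locally unchanged by small rotations. Hypercontractivity then leaves only countably many possible images.

#### C.1.1. A limiting random map

Put $q=2m$ and $S=S^{2m-1}$. Let $F_j(\theta)=G_j(A_j\theta)$ on $S$, with $A_j$ a standard Gaussian matrix. By (S1), $\sup_j\mathbb E\int_S\|\nabla F_j\|^q<\infty$.

Since $q>\dim S$, this energy controls a Hölder seminorm. The values of $F_j$ at a fixed point are tight, so a subsequence converges in law in $C(S,\mathbb R^D)$ to a random map $F$. The energy is lower semicontinuous under uniform convergence, so $F\in W^{1,q}$ almost surely. The limit has three further properties:

- each $F(\theta)$ has law $\mu$;
- $F\circ R$ has the same law as $F$ for every orthogonal $R$;
- $F(e_1)$ and $F(e_2)$ are independent.

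Let $r$ be the essential supremum of $\operatorname{rank}\nabla F(\theta)$ over both $F$ and $\theta$. For any Sobolev map $f$ into $\mathbb R^D$, Borel set $E$ and integer $l\ge1$,

$$\mathcal H^l(E)=0\quad\Longrightarrow\quad\operatorname{rank}\nabla f<l\ \text{ almost everywhere on }f^{-1}(E).\tag{S2}$$

Indeed, each coordinate projection $P$ onto $\mathbb R^l$ maps $E$ to a null set. The coarea formula on the Lipschitz pieces of $Pf$ then shows that its Jacobian vanishes almost everywhere on $f^{-1}(E)$.

Taking $l=m$ gives $r<m$. For a constant sequence, (S1) gives $r=\min(2m-1,\operatorname{ess\,sup}\operatorname{rank}\nabla G)$. As $r<m\le2m-1$, this identifies $r$ as claimed.

If $r=0$, then $F$ is constant on $S$. The independent variables $F(e_1)$ and $F(e_2)$ are equal, so $\mu$ is a point mass and we are done. From now on, $1\le r<m$.

#### C.1.2. Slices

Define $\iota_t:S^r\to S$ by

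$$\iota_t(\theta)=(\theta\cos t,\ \theta\sin t,\ 0)\in\mathbb R^{r+1}\times\mathbb R^{r+1}\times\mathbb R^{2m-2r-2},$$

and put $f_t=F\circ\iota_t$.

We first justify calculus on these slices. For a realization of $F$, choose smooth $F^{(i)}\to F$ uniformly with $\sum_i\|\nabla F^{(i)}-\nabla F\|_{L^q}^q<\infty$. Let $\Psi$ be a smooth map from a compact manifold, possibly with boundary, into $S$. Fubini's theorem shows that, for Haar-almost every $R$, the maps $F^{(i)}\circ R\circ\Psi$ converge to $F\circ R\circ\Psi$ in $W^{1,q}$ and the chain rule holds.

Replace $F$ by $F\circ R$ with an independent Haar-distributed $R$, which does not change its law. Almost surely, the approximation and the chain rule now hold simultaneously for $\iota_0$, for $\iota_t$, and for the cylinder map $(\theta,\tau)\mapsto\iota_\tau(\theta)$ on $S^r\times[0,t]$, for every $t\in\{1,\frac12,\frac13,\dots\}$. In particular, the composition of $F$ with each cylinder map has rank at most $r$ almost everywhere.

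A linear map of rank $r$ keeps its rank on almost every $r$-plane. Hence, for some coordinate projection $P:\mathbb R^D\to\mathbb R^r$, the determinant $J_f=\det\nabla(Pf)$ satisfies $\mathbb E\int|J_{f_0}|>0$. With $\theta$ uniform on $S^r$ and independent of $F$, define

$$\nu(E)=\mathbb P\big(f_0(\theta)\in E,\ J_{f_0}(\theta)\ne0\big).$$

Then $0\ne\nu\le\mu$, and $\nu\ll\mathcal H^r$ by (S2). It remains to find a rectifiable set carrying $\nu$.

#### C.1.3. Invariance under small rotations

A *window* is a pair $(B,V)$. Here $B\subset S^r$ is a closed cap with rational radius below $1$ and center in a fixed countable dense set, and $V\subset\mathbb R^r$ is an open ball with rational center and radius. The window is *admissible* for $f$ if $Pf(\partial B)\cap\overline V=\emptyset$. For $f\in W^{1,q}(S^r,\mathbb R^D)$, define a signed measure on $\mathbb R^D$ by

$$T_{B,V}(f)(E)=\int_B\mathbf 1\{f\in E,\ Pf\in V\}\,J_f .$$

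Fix a window and write $T=T_{B,V}$. Integrals against a countable determining family of test functions make $T$ a Borel map into $\mathbb R^{\mathbb N}$, defined on a Borel subset of $C(S^r,\mathbb R^D)$.

Suppose the window is admissible for $f_0$. By continuity, for every sufficiently small $t\in\{1,\frac12,\dots\}$ it is admissible for all $f_\tau$ with $0\le\tau\le t$. Take $\varphi\in C_c^\infty(P^{-1}V)$ and $\omega=\varphi\,P^*(dy_1\wedge\dots\wedge dy_r)$. For large $i$, the pullback of $\omega$ by the $i$-th smooth approximation vanishes on $\partial B\times[0,t]$. Apply Stokes' theorem and pass to the limit, using $q\ge r+1$:

$$\int_Bf_t^*\omega-\int_Bf_0^*\omega=\pm\int_{B\times[0,t]}(F\circ\iota)^*d\omega=0.$$

The last equality holds because $d\omega$ has degree $r+1$ and the rank is at most $r$. Thus, almost surely on the event of admissibility,

$$T(f_t)=T(f_0)\quad\text{for all sufficiently small }t\in\{1,\tfrac12,\dots\}.\tag{S3}$$

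#### C.1.4. Countably many images

Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0<\varrho<1$. Nelson's hypercontractive inequality (Nelson, 1973) gives, in every dimension,

$$\mathbb E[h(\xi)h(\xi')]\le\big(\mathbb E|h(\xi)|^{1+\varrho}\big)^{2/(1+\varrho)}.$$

The maps $F_j\circ\iota_0$ and $F_j\circ\iota_t$ are the same function of two such Gaussian matrices, with $\varrho=\cos t$. For bounded continuous $h$ on $C(S^r,\mathbb R^D)$, the inequality therefore passes to the limit $(f_0,f_t)$. Both maps have the same law, so approximation in $L^2$ of that law extends it to indicators of Borel sets $\mathcal E$:

$$\mathbb P(f_0\in\mathcal E,\ f_t\in\mathcal E)\le\mathbb P(f_0\in\mathcal E)^{1+\gamma},\qquad\gamma=\frac{1-\cos t}{1+\cos t}>0.\tag{S4}$$

Let $\mathcal A$ be the countable set of atoms of the law of $T(f_0)$. Partition its complement into finitely many Borel sets of probability at most $\delta$. Summing (S4) over their preimages gives

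$$\mathbb P\big(T(f_t)=T(f_0)\notin\mathcal A\big)\le\delta^\gamma .$$

Since $\delta$ is arbitrary, this probability is zero. By (S3), $T(f_0)\in\mathcal A$ almost surely whenever the window is admissible.

#### C.1.5. The rectifiable set

Each atom equals $T(f)$ for some Sobolev map $f$ on $S^r$. It is therefore concentrated on countably many Lipschitz images of compact subsets of $S^r$. Let $\Sigma$ be the union of these images over all atoms and windows. This is a deterministic, countably $r$-rectifiable Borel set. Almost surely, every admissible window satisfies

$$\int_{B\cap(Pf_0)^{-1}V}\mathbf 1\{f_0\notin\Sigma\}\,J_{f_0}=0.\tag{S5}$$

Let $\theta_0$ be a Lebesgue point of the integrand at which $Pf_0$ is differentiable with nonzero determinant $J_{f_0}(\theta_0)$. Choose a cap $B$ from our family, containing $\theta_0$ in its interior, on which $|Pf_0(\theta)-Pf_0(\theta_0)|$ is comparable to $|\theta-\theta_0|$. Choose rational balls $V_i$ lying between the balls of radii $1/i$ and $2/i$ about $Pf_0(\theta_0)$.

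For large $i$, the window $(B,V_i)$ is admissible. The domain in (S5) then lies between two caps about $\theta_0$ with radii comparable to $1/i$. Lebesgue differentiation shows that the integrand vanishes at $\theta_0$, so $f_0(\theta_0)\in\Sigma$. Almost every point with $J_{f_0}\ne0$ is such a $\theta_0$. Hence $\nu$ is concentrated on $\Sigma$. □

### C.2. Proof of Theorem 2

**Theorem 2.** *Suppose $\mathcal X$ is compact and $\mu(B(x,\rho))\le C_{\mathcal X}\rho^s$ for all $x$ and $\rho>0$. Let $k$ be an integer with $0\le k<s$. There is $c>0$ such that the following holds for every latent dimension, every $L\ge1$ and every $L$-Lipschitz generator $G$.*

*(a) If $\operatorname{rank}\nabla G\le k$ almost everywhere, or merely $\mathbb E[\lambda_1\cdots\lambda_{k+1}]\le cL^{-k(k+1)/(s-k)}$, then*

$$W_p^p(\mathbb P_G,\mu)\;L^{\frac{k(s+p)}{s-k}}\ge c.\tag{S6}$$

*(b) If $\mathcal X$ has Nagata dimension at most $k$ with constant $\kappa$, then, with no condition on the rank,*

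$$W_p^p(\mathbb P_G,\mu)\;L^{\frac{k(s+p)+s}{s-k}}\ge c.\tag{S7}$$

*The constant depends only on $D,k,s,p,C_{\mathcal X}$ and, in (b), $\kappa$. In particular, (S7) holds with $k=\lfloor s\rfloor$ for every Ahlfors $s$-regular distribution of non-integer dimension $s$.*

*Proof.* We use two lemmas, stated and proved in Sections C.5 and C.6. Lemma 1 finds a set that Gaussian simplices hit often, and Lemma 2 turns a hitting probability into generated mass.

#### C.2.1. A dichotomy

Let $\widetilde G$ be $G$ followed by the nearest-point projection onto a closed ball containing $\mathcal X$. It is $L$-Lipschitz and its error is at most that of $G$. Put

$$\rho=c_0L^{-k/(s-k)},\qquad\text{so that}\qquad(\rho/L)^k=c_0^{k-s}\rho^s,$$

with $c_0\in(0,1]$ chosen below.

Consider a locally finite closed cover $\{E_v\}$ of $\mathbb R^D$. Suppose each member has diameter at most $C_1\rho$ and meets at most $\Delta$ others, with $C_1$ and $\Delta$ independent of $\rho$. Let $Y$ be the closed set of points lying in at least $k+2$ members. Only finitely many sets $\widetilde G^{-1}(E_v)$ are nonempty. By Lemma 1, with $\epsilon=\epsilon(k,\Delta)>0$, either $\widetilde G(\sigma_k)$ meets some fixed $E_v$ with probability at least $\epsilon$, or

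$$\mathbb P\big(\widetilde G(\sigma_{k+1})\cap Y\ne\emptyset\big)\ge\epsilon.\tag{S8}$$

In the first case, Lemma 2 shows that the $\rho$-neighborhood of $E_v$ has generated mass at least $c(k)\epsilon c_0^{k-s}\rho^s$. Its $2\rho$-neighborhood has data mass at most $C_{\mathcal X}(C_1+2)^s\rho^s$. Since $s>k$, we can fix $c_0$ so that the second quantity is at most half the first. Every coupling then moves mass at least $c\rho^s$ by at least $\rho$, so $W_p^p\ge c\rho^{s+p}$. This is (S6), which implies (S7).

It remains to choose the cover and treat (S8).

#### C.2.2. Low rank

Take the closed barycentric stars of the vertices in a fixed $\mathbb Z^D$-periodic triangulation. Scale them by $\rho$ and translate them by a uniform vector in $[0,\rho]^D$. Then $Y$ is a periodic polyhedron of codimension $k+1$.

A fixed set of diameter $\delta\le\rho$ meets $Y$ with probability at most $C(\delta/\rho)^{k+1}$. By the definition of Hausdorff measure, a fixed compact set $K$ therefore meets $Y$ with probability at most $C\rho^{-k-1}\mathcal H^{k+1}(K)$. The area formula and (S1) give

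$$\mathbb E\,\mathcal H^{k+1}(\widetilde G(\sigma_{k+1}))\le\mathbb E\,\mathcal H^{k+1}(G(\sigma_{k+1}))\le C\,\mathbb E[\lambda_1\cdots\lambda_{k+1}].$$

If $c$ in (a) is small enough, the probability in (S8), averaged over translations, is below $\epsilon$. Thus (S8) fails for some translation, and (a) follows.

#### C.2.3. Low Nagata dimension

Take the cover of $\mathcal X$ from Definition 2 with $\delta=(4+2\sqrt D)\rho$. Tile $\mathbb R^D$ by closed grid cubes of side $\rho$. For each cube within distance $2\rho$ of $\mathcal X$, choose a nearest point of $\mathcal X$ and a member of the cover containing that point. Merge cubes assigned to the same member, and leave the remaining cubes separate.

The resulting sets $E_v$ have diameter at most $(\kappa+1)\delta$. Each cube is assigned to just one of them, so each meets at most $\Delta(D,\kappa)$ others.

If a point is within $2\rho$ of $\mathcal X$, every cube containing it has a chosen point within $\delta/2$ of it. The point therefore lies in at most $k+1$ of the sets $E_v$. Hence $\operatorname{dist}(Y,\mathcal X)\ge2\rho$.

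If (S8) holds, Lemma 2 places generated mass at least $c(\rho/L)^{k+1}$ at distance at least $\rho$ from $\mathcal X$. Thus $W_p^p\ge c\rho^p(\rho/L)^{k+1}$. Since $\rho/L=c_0L^{-s/(s-k)}$, this is (S7). □

### C.3. Proof of Theorem 3

**Theorem 3.** *In each of the following cases there is a constant $C$, independent of $L$, such that for all large $L$ some $L$-Lipschitz generator $G$ with latent dimension $d\le C\log L$ has the stated properties.*

*(a) Let $1\le k<n$ be integers and let $\mu$ be uniform on $[0,1]^n$. Then $\operatorname{rank}\nabla G\le k$ almost everywhere and*

$$W_p^p(\mathbb P_G,\mu)\le C\Big(\frac{\log L}{L}\Big)^{\frac{k(n+p)}{n-k}}.$$

*(b) Let $s>0$ be a non-integer, let $k=\lfloor s\rfloor$, and let $\mu$ be the Ahlfors $s$-regular distribution defined in (S11). Then*

$$W_p^p(\mathbb P_G,\mu)\le C\Big(\frac{\log L}{L}\Big)^{\frac{k(s+p)+s}{s-k}}.$$

*Proof.* The generator will usually output a stored sample. We spread out the transitions between stored samples and adjust the law of those samples to compensate. Apart from sampling error, only a small error near the origin remains.

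#### C.3.1. Templates

A *template* with $N$ blocks is a measurable function $\Phi(u,\xi)\in[0,1]^D$ of $u\in[0,1]^N$ and independent random labels $\xi_a$, one per block. It must be $\Lambda$-Lipschitz in $u$ for a constant $\Lambda$, and must not depend on $\xi_a$ when $u_a=0$. We evaluate it at

$$u_a=\min\Big(1,\ \ell\min_{1\le i\le b}|z_{a,i}|\Big),\tag{S9}$$

where $z$ is standard Gaussian in $\mathbb R^{Nb}$ and independent of the labels. The $u_a$ are independent, and each has density at most $\eta=b/\ell$ on $[0,1)$.

Lemma 3 in Section C.7 converts a template into a $\Lambda\ell$-Lipschitz generator of rank at most $N$, with an error exponentially small in $b$. Our $N$ and $\Lambda$ will not depend on $L$. We take $\ell=L/\Lambda$ and $b=\lceil C'\log L\rceil$, with $C'$ large enough that this error is negligible. Then $\eta\asymp(\log L)/L$, and it suffices to bound the distance from the law of $\Phi$ to $\mu$.

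#### C.3.2. Compensation

Assume $k\ge1$. In (a), set $s=D=n$ and use blocks $1,\dots,k$. In (b), set $D=k+1$ and use an additional block $0$. With a large constant $C_0$, put

$$\rho=C_0\eta^{k/(s-k)},\quad w_a=\min(1,2u_a)\ \ (1\le a\le k),\quad t=\max(\rho,w_1,\dots,w_k),\quad v=\min(u_1,\dots,u_k).$$

Until $C_0$ is fixed, constants $C$ do not depend on it. In both cases $\mu([0,\rho]^D)\ge\rho^s/C$. Sections C.3.3 and C.3.4 supply two ingredients.

1. A $C$-Lipschitz template $X\in[0,t]^D$ that does not depend on $u$ when $v\ge1/2$. There is an event $\mathcal B\subset\{t\le C\rho\}$, determined by $u$, outside which the conditional law of $X$ given $u$ is at most $Ct^{-s}\mu$.
2. Possibly randomized $C$-Lipschitz paths $\Gamma_{x,y}:[0,1]\to[0,1]^D$ from $x$ to $y$. For independent $x,y\sim\mu$ and uniform $\tau$, the law of $\Gamma_{x,y}(\tau)$ is at most $C\mu$.

Let $\pi\le2\mu$ be a probability measure. Append an independent sample $y\sim\pi$ and the randomness of the path to the label $\xi_1$. Define the $C$-Lipschitz template

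$$\Phi_\pi=\begin{cases}X,&v\le1/2,\\ \Gamma_{X,y}(2v-1),&v\ge1/2.\end{cases}$$

For large $L$ we have $\mathcal B\subset\{v<1/2\}$. Write the law of $\Phi_\pi$ as $\beta\pi+\chi+\zeta_\pi$. The first term comes from $\{v=1\}$, so $\beta\ge1-k\eta$. The second comes from $\mathcal B$ and does not depend on $\pi$. The third comes from all remaining outcomes.

We have $t\ge\rho$ and $\mathbb P(t\le x)\le(\eta x)^k$ for $x<1$. Summing over dyadic ranges gives

$$\mathbb E[t^{-s};\,v<1/2]\le k\eta+C\eta^k\rho^{k-s}=k\eta+CC_0^{k-s}.$$

On $[1/2,1)$, the density of $v$ is at most $k\eta$. There the endpoints $X$ and $y$ are independent of each other and of $v$, with laws at most $C\mu$ and $2\mu$. The two ingredients thus give $\zeta_\pi\le C(\eta+C_0^{k-s})\mu$.

Let $\chi'=\mathbb P(\mathcal B)\,\mu(\,\cdot\mid[0,\rho]^D)$. Since $\mathbb P(\mathcal B)\le C(\eta\rho)^k$, we have $\chi'\le CC_0^{k-s}\mu$. Fix $C_0$ large and then take $L$ large, so that $\zeta_\pi+\chi'\le\mu$ and $\beta\ge3/4$. The map

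$$\pi\longmapsto(\mu-\zeta_\pi-\chi')/\beta$$

preserves the set of probability measures bounded by $2\mu$. It contracts total variation by a factor at most $(1-\beta)/\beta\le1/3$, so it has a fixed point.

At that fixed point, the law of $\Phi_\pi$ is $\mu-\chi'+\chi$. Both $\chi$ and $\chi'$ have mass $\mathbb P(\mathcal B)$ and lie within $C\rho$ of the origin. Hence

$$W_p^p(\operatorname{Law}\Phi_\pi,\mu)\le C\rho^p\,\mathbb P(\mathcal B).\tag{S10}$$

#### C.3.3. The cube

Let the labels $U_a$ be uniform on $[0,1]^n$, and take

$$X=\frac1k\sum_{a=1}^kw_aU_a,\qquad\mathcal B=\{t=\rho\}.$$

Outside $\mathcal B$ some $w_a$ equals $t$, so the conditional density of $X$ is at most $(k/t)^n$. For the paths use straight segments, whose density at each time is at most $2^n$. Since $\mathbb P(\mathcal B)\le(\eta\rho)^k$ and there are $k$ blocks, (S10) proves (a).

#### C.3.4. Non-integer dimension

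Put $\alpha=s-k$ and $\vartheta=2^{-1/\alpha}<1/2$. Let $\varsigma$ be the Cantor law of $(1-\vartheta)\sum_{j\ge0}\epsilon_j\vartheta^j$, with independent fair bits $\epsilon_j\in\{0,1\}$. It is Ahlfors $\alpha$-regular. If $Y\sim\varsigma$, then $\vartheta^jY$ has law at most $\vartheta^{-j\alpha}\varsigma$.

Let $\mu_i$ be the product measure on $[0,1]^{k+1}$ with factor $\varsigma$ in coordinate $i$ and uniform factors elsewhere. The distribution

$$\mu=\frac1{k+1}\sum_{i=0}^k\mu_i\tag{S11}$$

is Ahlfors $s$-regular. If $k=0$, the template $u_0Y$ has $W_p^p$ error at most $\eta$, which proves (b). Assume now that $k\ge1$.

**The paths.** Almost every point has exactly one coordinate in the Cantor set, whose index we call its type. Give the remaining points type $0$. If $x$ and $y$ have different types $i$ and $i'$, first move coordinate $i'$ of $x$ to $y_{i'}$, and then move straight to $y$. If both have type $i$, join them in this way through an independent sample of some $\mu_{i'}$ with $i'\ne i$. Traverse the segments linearly, giving each the same time.

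Condition on the types. At a fixed time on any segment, the coordinates are independent:

- one has law $\varsigma$;
- one has the form $\tau U+(1-\tau)Y$, where $U$ is uniform, $Y\sim\varsigma$, and $\tau$ parametrizes the segment in one of its two directions;
- the others have density at most $2$.

The density of the second coordinate is at most $\tau^{-1}\min\{1,C(\tau/(1-\tau))^\alpha\}\le C\tau^{\alpha-1}$. This is integrable in $\tau$, which gives ingredient 2.

**A cover of the parameters.** Put $w_0=\rho$. For $w=(w_1,\dots,w_k)\in[0,1]^k$ and $0\le i\le k$, let $j_i$ be the least positive integer $j\equiv i\pmod{k+1}$ with $\vartheta^j<t$. Let $a_i$ be the least $a\in\{0,\dots,k\}$ with $w_a>\vartheta^{j_i}$. Then $\vartheta^{k+1}t\le\vartheta^{j_i}<t$.

Let $m_i(w)$ be the smaller of $t$ and the sup-norm distance from $w$ to the set where $(j_i,a_i)$ has a different value. If that pair differs at $w$ and $w'$, both values of $m_i$ are at most $\|w-w'\|_\infty$. It follows that $m_i$ is 1-Lipschitz. We claim that

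$$\max_i m_i\ge\vartheta^{k+1}t/4.\tag{S12}$$

The intervals $(\frac34\vartheta^j,\frac54\vartheta^j)$ are disjoint. There are $k+1$ residue classes, so for some $i$ no interval with $j\equiv i$ contains any of $w_1,\dots,w_k$. A perturbation smaller than $\vartheta^{j_i}/4$ then preserves every comparison of $w_a$ with $\vartheta^j$ for $j\equiv i$ and $j\le j_i$. It therefore preserves $(j_i,a_i)$, which proves (S12).

**The template.** For $0\le a\le k$, the label $\xi_a$ consists of independent $Y_a\sim\varsigma$ and $U_a$ uniform on $[0,1]^{k+1}$. Put $g_0=\min(1,u_0/\rho)$ and $g_a=1$ for $a\ge1$. Let $R=4(k+2)\vartheta^{-k-1}$, and fix an integer $J$ with $\vartheta^J(R+k+2)\le1$. Define

$$O=(2\rho-t)_+\,g_0U_0+\sum_{a=1}^kw_aU_a,\qquad\psi_i=Rm_i+O_i,\qquad c_i=\min(\vartheta^{j_i},Rm_i)\,g_{a_i}Y_{a_i},$$

$$X_i=\vartheta^J\big(c_i+\max_{i'}\psi_{i'}-\psi_i\big).$$

Since $0\le O_i\le(k+1)t$, we have $X\in[0,t]^{k+1}$. Each $c_i$ is $R$-Lipschitz in $w$, by the argument used for $m_i$. The coefficients of $g_0$ in $O$ and $c_i$ are at most $\rho$, because $a_i=0$ forces $\vartheta^{j_i}<\rho$. Thus $X$ is $C$-Lipschitz in $u$.

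The label $\xi_a$ is unused when $u_a=0$. When $t>\vartheta^{-k-1}\rho$, block $0$ is unused altogether. In particular, for large $L$, $X$ does not depend on $u$ when $v\ge1/2$.

Let $\mathcal B=\{u_0<\rho,\ t\le\vartheta^{-k-1}\rho\}$, and condition on $u\notin\mathcal B$. Then every $g_{a_i}$ equals $1$, and some $U_a$ enters $O$ with coefficient $t$.

If $\psi_i$ is maximal, (S12) gives $Rm_i\ge(k+2)t-(k+1)t=t$. On that event, $X$ agrees with the vector whose $i$-th coordinate is $\vartheta^{J+j_i}Y_{a_i}$ and whose other coordinates are $\vartheta^J(c_{i'}+\psi_i-\psi_{i'})$. The $i$-th coordinate of this vector has law at most $Ct^{-\alpha}\varsigma$. Given all the $Y_a$, its other coordinates form a translate of $\vartheta^J(O_i-O_{i'})_{i'\ne i}$, which has joint density at most $(\vartheta^Jt)^{-k}$.

This event therefore contributes at most $Ct^{-s}\mu_i$ to the conditional law of $X$. Summing over $i$ gives ingredient 1. Finally, $\mathbb P(\mathcal B)\le C(\eta\rho)^{k+1}$, so (S10) proves (b). □

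### C.4. Proof of Corollary 1

**Corollary 1.** *Let $\mu$ have intrinsic dimension $s$.*

*(a) If $s$ is not an integer and $\mathbb P_{G_j}\to\mu$ weakly, then $\mathbb E\|\nabla G_j\|^{2\lceil s\rceil}\to\infty$, whatever the latent dimensions.*

*(b) If $\mu=\mathbb P_G$ for a Lipschitz generator, then $s=\operatorname{ess\,sup}\operatorname{rank}\nabla G$.*

*Proof.* We use three standard density facts (Mattila, 1995). First, $\mu$ is concentrated on an $\mathcal H^m$-null set for every $m>s$. Second, if $\nu$ is $r$-rectifiable, then $\nu(B(x,\rho))/\rho^r$ has a positive finite limit $\nu$-almost everywhere. Third, if $\nu\le\mu$, the same holds for $\nu(B(x,\rho))/\mu(B(x,\rho))$.

By the last two facts, a nonzero $r$-rectifiable $\nu\le\mu$ forces $s=r$. Now apply Theorem 1 with $m=\lfloor s\rfloor+1$. In (a), a subsequence with bounded moments gives a contradiction. In (b), use the constant sequence. □

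### C.5. Proof of Lemma 1

**Lemma 1.** *Let $\{C_v\}$ be a finite closed cover of $\mathbb R^d$ in which each member meets at most $\Delta$ others. Let $Y$ be the set of points lying in at least $k+2$ members, and let $\epsilon=\frac12(\Delta+1)^{-k-1}$. Then either $\mathbb P(\sigma_{k+1}\cap Y\ne\emptyset)\ge\epsilon$, or $\mathbb P(\sigma_k\cap C_v\ne\emptyset)\ge\epsilon$ for some $v$.*

*Proof.* We adapt Gromov's filling argument, with a first step that absorbs $Y$. Suppose all these probabilities are below $\epsilon$. Draw $M$ independent Gaussian points $z_i$, and map the full simplex $K$ on $M$ vertices to $\mathbb R^d$ by $\theta\mapsto\sum_i\theta_iz_i/\|\theta\|_2$.

The proportion of faces of a fixed dimension whose images meet a given set has variance $O(1/M)$. For large $M$, we can therefore fix the points so that a proportion below $\epsilon$ of the $(k+1)$-faces meet $Y$, and, for each $v$, a proportion below $\epsilon$ of the $k$-faces meet $C_v$. The latter bound also holds in lower dimensions, since a uniform $j$-face can be sampled inside a uniform $k$-face.

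Pull the cover back to $K$. By compactness, a sufficiently fine barycentric subdivision has the following property: members that meet one small simplex inside a face $I$ have a common point in $I$. Label each vertex of the subdivision by a member containing it. Subdivision followed by labeling is a chain map over $\mathbb F_2$ from $K$ to the nerve of the cover.

For a simplex $\tau$ of the nerve, let $a_\tau(I)$ be its coefficient in the image of $I$. This is nonzero only if $I$ meets $\bigcap_{v\in\tau}C_v$. Write $\tau'\succ\tau$ if $\tau$ is a facet of $\tau'$; there are at most $\Delta$ such $\tau'$. With $\delta$ the coboundary on $K$,

$$\delta a_\tau=\sum_{\tau'\succ\tau}a_{\tau'},\qquad\sum_va_v=1.$$

Let $|a|$ be the proportion of faces on which a cochain is nonzero. Then $|a_\tau|<\epsilon$ for $\dim\tau\le k$.

For a vertex $w$ of $K$, put $(H_wa)(I)=a(I\cup\{w\})$ if $w\notin I$, and zero otherwise. In positive degrees, $\delta H_w+H_w\delta$ is the identity, and the average of $|H_wa|$ over $w$ is at most $|a|$.

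By averaging, choose one $w$ such that, for a proportion below $\epsilon$ of the $k$-faces $I$, the set $I\cup\{w\}$ is a $(k+1)$-face meeting $Y$. For every $\tau$ of dimension $k+1$, put $h_\tau=H_wa_\tau$. Then $|h_\tau|<\epsilon$. Descending from dimension $k$ to $0$, define

$$b_\tau=a_\tau+\sum_{\tau'\succ\tau}h_{\tau'}.$$

If $\dim\tau\ge1$, also put $h_\tau=H_{w(\tau)}b_\tau$, choosing $w(\tau)$ so that $|h_\tau|\le|b_\tau|$.

Each $b_\tau$ is a cocycle, and hence $\delta h_\tau=b_\tau$ when $\dim\tau\ge1$. In dimension $k$, this follows from $b_\tau=a_\tau+H_w\delta a_\tau$. In lower dimensions, induction gives

$$\delta b_\tau=\sum_{\tau'\succ\tau}(a_{\tau'}+b_{\tau'})=\sum_{\tau'\succ\tau}\ \sum_{\tau''\succ\tau'}h_{\tau''}=0,$$

because each $\tau''$ occurs twice.

Induction also gives $|b_\tau|\le\epsilon(\Delta+1)^{k+1-\dim\tau}$. Each $b_v$ is thus a constant function with $|b_v|\le1/2$, so it is zero. But every edge has two endpoints, so $\sum_vb_v=\sum_va_v=1$, a contradiction. □

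### C.6. Proof of Lemma 2

**Lemma 2.** *Let $G$ be $L$-Lipschitz, let $E\subset\mathbb R^D$ be nonempty and closed, and let $0<\rho\le L$. There is $c(j)>0$, depending only on $j$, such that*

$$\mathbb P\big(\operatorname{dist}(G(z),E)<\rho\big)\ge c(j)\,(\rho/L)^j\,\mathbb P\big(G(\sigma_j)\cap E\ne\emptyset\big).$$

*Proof.* The case $j=0$ is immediate. For $j\ge1$, put $\ell=L/\rho$ and $f=(1-\operatorname{dist}(G(\cdot),E)/\rho)_+$. Then $\|\nabla f\|\le\ell\,\mathbf 1\{f>0\}$ almost everywhere. Let $g(\theta)=f(A\theta)$ on $S^j$. Morrey's inequality on caps of radius $1/\ell\le1$ gives

$$\max g^{j+1}\le C(j)\int_{S^j}\big(\ell^jg^{j+1}+\ell^{-1}\|\nabla g\|^{j+1}\big).$$

By (S1) for the scalar function $f$, the right side has expectation at most $C(j)\ell^j\,\mathbb P(f(z)>0)$. The left side equals $1$ whenever $G(\sigma_j)$ meets $E$. □

### C.7. Proof of Lemma 3

**Lemma 3.** *Let $\Phi$ be a $\Lambda$-Lipschitz template with $N$ blocks, evaluated at (S9). There is a $\Lambda\ell$-Lipschitz generator $G$ on $\mathbb R^{Nb}$, of rank at most $N$ almost everywhere, with*

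$$W_p^p(\mathbb P_G,\operatorname{Law}\Phi)\le C(D,N,p)\,2^{-b/(2D+2)}.$$

*Proof.* For each block $a$ and each $e\in\{-1,1\}^b$, draw an independent copy $\xi_a(e)$ of $\xi_a$. Set

$$G(z)=\Phi\big(u(z),\ (\xi_a(\operatorname{sign}z_a))_a\big).$$

If a coordinate of $z_a$ vanishes, then $u_a=0$ and its sign is irrelevant. So $G$ is well defined and $\Lambda\ell$-Lipschitz on each closed orthant, hence on the whole space. On each orthant it factors through $u\in\mathbb R^N$, which bounds its rank.

The signs are uniform and independent of $u$. For a Borel set $E$, the number $\mathbb P_G(E)$ is therefore an average over sign patterns of $[0,1]$-valued variables with mean $\mathbb P(\Phi\in E)$. Two of these variables are independent unless their patterns agree on a whole block. Hence the variance of $\mathbb P_G(E)$ is at most $N2^{-b}$.

Partition $[0,1]^D$ into $M^D$ equal cubes. Some realization of the labels has total discrepancy at most $M^D\sqrt{N2^{-b}}$ over these cubes. Matching mass inside each cube first gives $W_p^p\le C(M^{-p}+M^D2^{-b/2})$. Take $M=\lceil2^{b/(2D+2)}\rceil$. □
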